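# Affiliation in place of smoothness: minimax estimation of conditional average treatment effect given a learned score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional average treatment effect given a low-dimensional score, assuming no smoothness of the outcome regressions, the covariate density or the effect curve. For a fixed continuous score, uniformly consistent estimation is impossible even in a randomized trial. This changes when the score is random, as learned scores are, and the risk is averaged over that randomness. First, we determine the minimax risk for every random score and every sample size, up to a constant factor. Second, for piecewise analytic scores, including neural networks, we prove that the risk tends to zero if and only if the score has probability zero of containing any fixed local feature of the covariates. Third, we obtain sharp rates for linear indices. For a uniformly random $k$-dimensional index of $p$ covariates, the squared error is of order $n^{-(p-k)/p}$, so the exponent improves as $p$ grows. As a by-product, ordinary kernel confidence intervals can be valid with no smoothness assumption.

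**Keywords:** Affiliation; Conditional average treatment effect; Learned score; Minimax risk; Sufficient dimension reduction.

## 1 Introduction

Let $Y_{(1)}$ and $Y_{(0)}$ be the potential outcomes under a binary treatment, $X$ the covariates, and $X_1$ a $k$-dimensional function of $X$, which we call a score. The conditional average treatment effect (CATE) is
$$\tau(x_1)=E(Y_{(1)}-Y_{(0)}\mid X_1=x_1).$$
Estimators were developed by Abrevaya et al. (2015), Lee et al. (2017) and Kennedy (2023). Minimax rates for $X_1=X$ were obtained by Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). The rates in these papers rest on the smoothness of $\tau$.

Such an assumption appears unavoidable. Without it, a regression on a fixed continuous variable has no uniformly consistent estimator (Györfi et al., 2002, Chapter 3), and honest confidence intervals do not shrink (Low, 1997; Barber, 2020). The calibration of a continuous predictor cannot be certified either (Gupta et al., 2020). Accordingly, when $X_1$ is produced by a learning algorithm, Chernozhukov et al. (2025) and Imai and Li (2025) target a linear approximation or a few group averages rather than the curve.

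Li, Zhou and Zhu (2020) identified a second feature of the problem, which they call *affiliation*. Suppose the outcome regressions depend only on a reduced covariate $\tilde X$. Under their smoothness and bandwidth conditions, estimating these regressions contributes nothing to the asymptotic variance when $X_1$ is not contained in $\tilde X$.

We take this idea further. A learned score is random, while the regression functions are fixed before it is drawn. Such a score may therefore be unaffiliated with every regression function, even when no dimension reduction structure exists. This raises four questions.

- **Q1.** With no smoothness assumption, how accurately can CATE be estimated?
- **Q2.** Is affiliation the only obstacle to uniformly consistent estimation?
- **Q3.** What are the optimal rates for an estimated linear index?
- **Q4.** Do ordinary kernel estimators attain these rates, and how should the bandwidth be chosen?

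The answers below assume a known propensity score. Remark 2 treats an estimated one.

**A1.** The minimax integrated squared error is within a constant factor of a coefficient $A_n$ that measures affiliation. This holds for every $n$ and every score, with no logarithmic gap (Theorem 1).

**A2.** For piecewise analytic scores, the answer is yes (Theorem 2). For a scalar score, the curve is uniformly estimable exactly when two independent runs of the algorithm almost surely have no region in which their gradients are nonzero and parallel.

**A3.** For linear indices, $A_n$ has an explicit expression, up to constants, for every distribution of the index (Theorem 3). If the index is spread over angles of order $\varepsilon$, the minimax risk is of order
$$\min\{1,(n\varepsilon^k)^{-(p-k)/p}\}.$$
A single index with root-$n$ sampling error thus gives $n^{-(p-1)/(2p)}$, although consistency is impossible along any fixed direction.

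**A4.** The Nadaraya–Watson estimator attains this rate, and for $k=1$ also the sharp rate in the supremum norm (Theorem 4). Its bandwidth is determined by the dispersion of the index. An arbitrary scalar score can be made tractable by a single random linear tilt (Theorem 5).

Several ingredients are classical. Almost every projection of a measure gains regularity (Marstrand, 1954; Kaufman, 1968; Falconer, 1980; Peres and Schlag, 2000). Our kernel bias calculations are versions of those arguments and of Berman's (1969) method for local times. In statistics, Hall and Li (1993) studied conditional means along most directions.

Theorem 1 uses the duality between linear estimators and Gaussian priors (Pinsker, 1980; Donoho et al., 1990). The closest general result we know is that of Juditsky and Nemirovski (2018), which concerns Gaussian observations and has logarithmic factors. The proof of Theorem 2 iterates averaging operators until they become absolutely continuous, an idea familiar from singular Radon transforms (Christ et al., 1999).

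Our target is the effect given the score that will actually be used. In contrast, Wu et al. (2026) condition on an unknown true score and treat its estimation error as a nuisance. Our scores are also deterministic once drawn, unlike the independently perturbed predictions in Błasiok and Nakkiran (2024).

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Estimators and their minimax properties

We observe $n$ independent copies of $(X,D,Y)$, where $Y=DY_{(1)}+(1-D)Y_{(0)}$ and $X$ lies in a standard Borel space $\mathcal X$. Write
$$m_t(X)=E(Y_{(t)}\mid X),\qquad \Delta=m_1-m_0,\qquad e(X)=P(D=1\mid X).$$

The score is $X_1=s_\omega(X)\in\mathbb R^k$, jointly measurable in $\omega$ and $X$. The variable $\omega$ is observed, is independent of the sample, and has a complete probability law $\nu$. It may represent a training sample or a random seed. A fixed score corresponds to a point mass $\nu$. For each $\omega$, the target is
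$$\tau_\omega(x_1)=E\{\Delta(X)\mid s_\omega(X)=x_1\}.$$

The model $\mathcal P$ consists of all distributions satisfying the following conditions.

- **(C1)** $(Y_{(0)},Y_{(1)})$ is independent of $D$ given $X$, and $|Y_{(t)}|\le1$. The propensity score is known and satisfies $c\le e(X)\le1-c$, where $c>0$.
- **(C2)** $X$ has an unknown density $f$ with respect to a known probability measure $\mu$, and $1/M\le f\le M$.
- **(C3)** Both $f$ and $\Delta$ are functions of a known statistic $\tilde X$.

Condition (C3) imposes nothing when $\tilde X=X$, which is our main case. No continuity is assumed.

Let $G_\omega\subset\mathbb R^k$ be the region on which the curve is wanted, chosen measurably in $\omega$. It is all of $\mathbb R^k$ unless stated otherwise. The minimax integrated risk is
$$R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P}E\int_{s_\omega(x)\in G_\omega}\{\hat\tau(s_\omega(x))-\tau_\omega(s_\omega(x))\}^2\mu(dx).$$
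The expectation is over both the sample and $\omega$. Integrating against the law of $X$ instead of $\mu$ changes the risk by at most a factor $M$.

Our estimators use the pseudo-outcome
$$\Psi=\frac{DY}{e(X)}-\frac{(1-D)Y}{1-e(X)},$$
for which $|\Psi|\le1/c$ and $E(\Psi\mid X)=\Delta(X)$.

### 2.1 General scores

Let $H$ be the space of functions of $\tilde X$ in $L_2(\mu)$. Let $P_\omega$ denote conditional expectation given $s_\omega$ under $\mu$. Define
$$(\Gamma u)(\omega,x)=1\{s_\omega(x)\in G_\omega\}\,P_\omega u(x).$$
Then $\Gamma$ is a contraction from $H$ to the space $\mathcal K\subset L_2(\nu\otimes\mu)$ of functions of $(\omega,s_\omega(x))$ that vanish outside $G_\omega$.

Call a finite family $(u_j)$ in $H$ *admissible* if
$$\sum_ju_j^2\le1\quad\mu\text{-a.e.},\qquad \sum_j\langle u_j,v\rangle^2\le\frac{\|v\|^2}{n}\quad\text{for all }v\in H.$$
The *affiliation coefficient* is
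$$A_n=\sup\Big\{\sum_j\|\Gamma u_j\|^2:(u_j)\text{ admissible}\Big\}\le1 .$$
For example, take $n$ orthogonal functions with values $\pm1$ and divide each by $\sqrt n$. The sum is then the average share of their mean square that the score explains.

Every Hilbert–Schmidt operator $L:H\to\mathcal K$ has the form $Lu=\int\ell(x)u(x)\mu(dx)$, where $\ell$ is a $\mathcal K$-valued function of $\tilde X$. It defines the estimator
$$\hat\tau_L=\frac{n^{-1}\sum_i\Psi_i\,\ell(X_i)}{\max\{n^{-1}\sum_i\ell(X_i),\,1/M\}}.\tag{1}$$

**Theorem 1.** *Under (C1)–(C3), for every score and every $n$,*
$$\frac14A_n\le R_n\le\frac{4M^4}{c^2}A_n .$$
*The upper bound is achieved by (1), with an operator $L$ that depends only on $\Gamma$ and $n$.*

**Corollary 1.** *Let $\Gamma$ be fixed as $n$ grows.*

1. *$R_n\to0$ if and only if $\|\Gamma v_j\|\to0$ for every sequence with $|v_j|\le1$ that converges weakly to zero in $H$. In that case, (1) is uniformly consistent when $L$ averages over sufficiently slowly shrinking bins of the score.*
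2. *$nA_n\le\|\Gamma\|_{HS}^2$ and $nA_n\to\|\Gamma\|_{HS}^2$. Hence $R_n=O(1/n)$ if and only if $\Gamma$ is Hilbert–Schmidt.*

**Remark 1.** By Markov's inequality, the ball of squared radius $4M^4A_n/(c^2\alpha)$ around the estimator of Theorem 1 covers $\tau_\omega$ with probability at least $1-\alpha$. This holds for every $n$ and every $P\in\mathcal P$.

**Remark 2.** Suppose that $\tilde X=X$ and $e$ is unknown. Fit $\hat e\in[c,1-c]$ and $\hat m_t\in[-1,1]$ on a further sample, independent of $\omega$ and of the main sample. Replace $\Psi$ by the augmented inverse probability weighted pseudo-outcome. It is bounded, and its regression is $\Delta+b$, where
$$|b|\le c^{-1}|\hat e-e|\sum_t|\hat m_t-m_t|.$$
The upper-bound proof applies to $\Delta+b$, and conditional expectation contracts the $L_2$ norm. The integrated risk is therefore $O(A_n+E\|b\|^2)$. Some information about a nuisance function is necessary even for the average effect (Robins and Ritov, 1997).

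### 2.2 Fixed covariates under dimension reduction

For a fixed score and $G=\mathbb R^k$, we have $\|\Gamma\|_{HS}^2=1+\chi^2(X_1,\tilde X)$. Here $\chi^2$ is Pearson's divergence between the joint law under $\mu$ and the product of its marginals. The parametric rate is thus attainable exactly when this divergence is finite.

For spherical covariates, the condition becomes geometric. Let $\mu$ be uniform on the unit ball of $\mathbb R^p$. Let $B$ and $\beta$ be known matrices with $k$ and $r$ orthonormal columns, respectively. Take $X_1=B^\top X$, $\tilde X=(\beta^\top X,|X|)$ and $G=\{|x_1|\le1/2\}$. This covers arbitrary bounded link functions of $\beta^\top X$ and all spherical densities satisfying (C2).

**Corollary 2.** *Suppose that $p\ge r+k+2$. If the column spaces of $B$ and $\beta$ share a nonzero vector, then $R_n$ is bounded away from zero. Otherwise,*
$$R_n\le\frac{C}{n\,\det(I_k-B^\top\beta\beta^\top B)^{1/2}},$$
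*where $C$ depends only on $p$, $c$ and $M$.*

The square root of the determinant is the product of the sines of the principal angles between the two spaces. Here affiliation decides between the parametric rate and no consistency at all.

### 2.3 Learned nonlinear scores

From now on $\tilde X=X$. Except in Theorem 5, $\mu$ is Lebesgue measure on $[-1/2,1/2]^p$.

- **(C4)** Each $s_\omega$ is real analytic on an open set $O_\omega$ of full measure, and $\{(\omega,x):x\in O_\omega\}$ is measurable.

This covers linear indices, splines, Gaussian kernel machines, and networks with rectified linear or analytic activations.

A *local feature* is a pair $(U,\phi)$, where $U$ is an open ball in the cube and $\phi:U\to\mathbb R$ is analytic with nonvanishing gradient. We say that $s_\omega$ is *affiliated* with $(U,\phi)$ if $\phi=g\circ s_\omega$ on $U$ for some Borel function $g$.

**Theorem 2.** *Under (C1), (C2) and (C4), with $\nu$ fixed, the following are equivalent.*

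1. *$R_n\to0$.*
2. *For every local feature, $s_\omega$ is almost surely not affiliated with it.*

*If $k=1$, they are also equivalent to the following.*

3. *For independent $\omega,\omega'\sim\nu$, there is almost surely no ball in $O_\omega\cap O_{\omega'}$ on which $\nabla s_\omega$ and $\nabla s_{\omega'}$ are nonzero and parallel.*

Disagreement between two runs also gives a rate, for which (C4) is not needed.

**Corollary 3.** *Let $\mathcal I=1+E\chi^2\{s_\omega(X),s_{\omega'}(X)\}$, where the divergence is computed under $\mu$ with $\omega$ and $\omega'$ fixed. Then $A_n\le(\mathcal I/n)^{1/2}$.*

### 2.4 Learned linear indices

Let $X_1=B^\top X$, where $B$ is a random $p\times k$ matrix with orthonormal columns and $1\le k<p$. Write $V$ for its column space and $\rho_B$ for the density of $B^\top X$ under $\mu$. We trim the tails by taking $G_\omega=\{\rho_B\ge c_0\}$, with $c_0>0$ so small that this set always contains $\{|x_1|\le1/4\}$.

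For $z\in\mathbb Z^p$, let $Q_z=z+[-1/2,1/2]^p$ and
$$a(z)=P(V\cap Q_z\ne\emptyset).$$
This is the probability that the index nearly contains the single-index function $\cos(2\pi z^\top x)$.

**Theorem 3.** *Under (C1) and (C2), for every distribution of $B$ and every $n$,*
$$R_n\asymp\frac1n\sup_{S\subset\mathbb Z^p,\ |S|=n}\ \sum_{z\in S}a(z).$$
*The constants depend only on $p$, $c$, $M$ and $c_0$.*

Define $\vartheta(\delta)=\sup_{|b|=1}P\{\operatorname{dist}(b,V)\le\delta\}$, and let $\Pi_V$ be the projection onto $V$. The next two conditions describe an index dispersed at a scale $\varepsilon\in(0,1]$, which may depend on $n$.

- **(C5)** $\vartheta(\delta)\le C_0(\delta/\varepsilon)^{p-k}$ for all $\delta>0$.
- **(C6)** $P(\|\Pi_V-\Pi_{V_0}\|\le\varepsilon)\ge1/C_0$ for some fixed $k$-dimensional subspace $V_0$.

A uniformly distributed subspace satisfies both with $\varepsilon=1$.

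**Corollary 4.** *For a fixed distribution of $B$, $R_n\to0$ if and only if $P(b\in V)=0$ for every $b\ne0$. Under (C5) and (C6),*
$$R_n\asymp\min\{1,(n\varepsilon^k)^{-(p-k)/p}\}.$$
*The upper bound uses only (C5), and the lower bound only (C6).*

**Remark 3.** Condition (C6) always holds with $\varepsilon=1$, so no random linear index improves on $n^{-(p-k)/p}$. When $\varepsilon\asymp n^{-1/2}$, the rate tends to zero exactly when $k=1$.

### 2.5 Further studies on kernel estimation

Let $K$ be a Lipschitz, compactly supported kernel of order $\kappa$. Put $K_i=K\{(X_{1i}-x_1)/h\}$ and
$$\hat\tau_h(x_1)=\frac{(nh^k)^{-1}\sum_iK_i\Psi_i}{\max\{(nh^k)^{-1}\sum_iK_i,\ c_1\}}.\tag{2}$$
Write $R_n^\infty$ for the minimax risk under the loss $\operatorname{ess\,sup}_{G_\omega}|\hat\tau-\tau_\omega|^2$.

**Theorem 4.** *In the setting of Section 2.4, assume (C1), (C2) and (C5). Take $\kappa>(p-k)/2$ and $c_1=c_0/(2M)$.*

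1. *The integrated risk of (2) is at most $C\{(h/\varepsilon)^{p-k}+(nh^k)^{-1}\}$. If $n\varepsilon^k\ge1$, the bandwidth $h=(\varepsilon^{p-k}/n)^{1/p}$ attains the rate in Corollary 4.*
2. *If $k=1$ and (C6) holds, then for all large $n$,*
$$R_n^\infty\asymp\min\Big\{1,\ \frac1\varepsilon\Big(\frac{\log n}{n}\Big)^{(p-2)/(p-1)}\Big\}.$$
*When the second term is less than one, (2) attains it with $h=\varepsilon(\log n/n)^{1/(p-1)}$.*
3. *Let $k=1$, $p\ge3$ and $|x_1|\le1/4$. Then $\tau_\omega$ almost surely has a continuous version on $G_\omega$. If $nh\to\infty$ and $n(h/\varepsilon)^{p-1}\to0$, then*
$$\frac{\sum_iK_i}{[\sum_iK_i^2\{\Psi_i-\hat\tau_h(x_1)\}^2]^{1/2}}\,\{\hat\tau_h(x_1)-\tau_\omega(x_1)\}\xrightarrow{d}N(0,1),$$
*uniformly over distributions in $\mathcal P$ for which $\operatorname{var}(\Psi\mid X)$ exceeds a fixed positive constant.*

*The statements about (2) remain valid when the law of $B$ depends on $P$, provided that (C5) holds uniformly.*

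The last result drops (C2) and allows any measurable starting score $s_0:\mathbb R^p\to\mathbb R$, such as a random forest. Draw $Z\sim N(0,I_p)$ once, independently of the sample, and use the score $s_0(X)+\varepsilon Z^\top X$.

**Theorem 5.** *Assume (C1). Suppose that independent copies of the covariates satisfy $P(|X-X'|\le r)\le(r/r_0)^d$ for all $r>0$, where $d>1$. Then the tilted score almost surely has a density $F_Z$. If $\kappa>(d-1)/2$ and $h=\varepsilon r_0n^{-1/d}$, then*
$$E\int_{F_Z\ge c_1}\{\hat\tau_h(x_1)-\tau_Z(x_1)\}^2dx_1\le\frac{C}{\varepsilon r_0}\,n^{-(d-1)/d}.$$
*The constant depends only on $d$, $K$, $c$ and $c_1$, and not on $p$ or $s_0$.*

## 3 Examples

**Model 1: an index estimated from data.** Consider a trial with $e=1/2$ and $Y\in\{-1,1\}$. On a separate sample of size $n\ge2$, compute
$$\hat b=n^{-1}\sum_i(2D_i-1)Y_iX_i,\qquad B=\hat b/|\hat b|.$$
We verify (C5) with $\varepsilon=n^{-1/2}$, uniformly over $\mathcal P$.

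Each summand has a density bounded by $2M$. If $m$ independent vectors in $\mathbb R^p$ have densities bounded by $M'$, their sum divided by $\sqrt m$ has a density bounded by $\exp(p/2)M'$ (Bobkov and Chistyakov, 2014). Split $\sqrt n(\hat b-E\hat b)$ into two half-sample sums. Both have bounded densities and second moments. Their total can equal $y$ only if one of them has norm at least $|y|/2$. By Chebyshev's inequality, the density of the total is therefore at most $C/(1+|y|^2)$.

It follows that $\hat b$ lies within distance $\delta$ of any given line with probability at most $C(\delta\sqrt n)^{p-1}$. Since $|\hat b|\le\sqrt p$, condition (C5) holds.

Theorem 4 now gives integrated risk $O(n^{-(p-1)/(2p)})$ for all regression functions, with no artificial randomization. For $p\ge4$, the usual pointwise interval is asymptotically valid whenever $n^{-1}\ll h\ll n^{-1/2-1/(p-1)}$.

**Model 2: a neural network.** Let $s_\omega(x)=F(Wx+b)$ be a network with $k<p$ outputs and rectified linear or analytic activations. Suppose that $(W,b)$ has a Lebesgue density given the later layers $F$.

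Fix $x$. Almost surely $F$ is differentiable at $Wx+b$, and $W$ has a density given $F$ and $Wx+b$. The row space of the Jacobian $F'(Wx+b)W$ has dimension less than $p$, and it contains any fixed nonzero vector with probability zero.

Affiliation with $(U,\phi)$ would put $\nabla\phi(x)$ in this row space for almost every $x\in U$. By Fubini's theorem, that event has probability zero. Theorem 2 therefore gives uniformly consistent estimation of CATE given the network output.

## 4 Conclusion

Lack of affiliation can replace smoothness in CATE estimation. It may come from a dimension reduction structure or from the randomness of a learned score. In both cases, one coefficient determines the minimax risk.

The guarantees average over the score. They do not hold conditionally on its realized value, because that would restore the fixed-score problem. The minimax lower bounds hold the law of the score fixed as $P$ varies, whereas the kernel upper bounds allow it to depend on $P$.

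We have not obtained exact constants, or the sharp supremum-norm rate for $k\ge2$. The constant in Theorem 1 deteriorates with $M$, and we have not examined finite-sample performance numerically.

## 5 Appendix

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that is free of $n$, $h$, $\varepsilon$ and $P$. The Fourier transform is $\hat u(\xi)=\int u(x)\exp(-2\pi i\xi^\top x)\,dx$, with functions on the cube extended by zero. We set $\operatorname{sign}(0)=1$. For a Hilbert–Schmidt operator $L$, define
$$\mathcal E(L)=\sup_{u\in H,\ |u|\le1}\|(\Gamma-L)u\|^2+n^{-1}\|L\|_{HS}^2 .$$

**Lemma 1.** *There is an operator $L$ with $\mathcal E(L)\le A_n$.*

**Proof of Lemma 1.** Let $\Sigma$ range over finite convex combinations of the operators $u\otimes u$ with $|u|\le1$. Put
$$J(L,\Sigma)=\operatorname{tr}\{(\Gamma-L)\Sigma(\Gamma-L)^*\}+n^{-1}\|L\|_{HS}^2 .$$
This function is affine in $\Sigma$. It is convex and weakly lower semicontinuous in $L$ on the weakly compact ball $\|L\|_{HS}^2\le n$. Under these conditions, the minimax theorem of Fan (1953) gives
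$$\min_L\mathcal E(L)=\sup_\Sigma\min_LJ(L,\Sigma),$$
where both minima are over that ball.

Fix $\Sigma$ and write its spectral decomposition as $\sum_j\lambda_jv_j\otimes v_j$. Any two representations of $\Sigma$ as a finite sum of terms $w\otimes w$ give the same function $\sum w^2$. Hence $\sum_j\lambda_jv_j^2\le1$ almost everywhere. Choose
$$L=\Gamma\sum_j\frac{n\lambda_j}{1+n\lambda_j}\,v_j\otimes v_j,\qquad u_j=\Big(\frac{\lambda_j}{1+n\lambda_j}\Big)^{1/2}v_j .$$
The family $(u_j)$ is admissible, and direct calculation gives $J(L,\Sigma)=\sum_j\|\Gamma u_j\|^2\le A_n$. Since $A_n\le1$, this $L$ lies in the ball. ∎

**Proof of Theorem 1.** *Upper bound.* On $G_\omega$ we have $\tau_\omega=N/F$, where $N=\Gamma(f\Delta)$ and $F=\Gamma f\ge1/M$. Let $\hat N$ and $\hat F$ be the two sample averages in (1). Their means are $L(f\Delta)$ and $Lf$.

Using $|\Delta|\le2\le1/c$ and $\int\|\ell\|^2d\mu=\|L\|_{HS}^2$, the bias–variance decomposition gives
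$$E\|\hat N-N\|^2\le M^2c^{-2}\mathcal E(L),\qquad E\|\hat F-F\|^2\le M^2\mathcal E(L).$$
Whenever $F\ge a>0$ and $|N/F|\le2$,
$$\Big|\frac{\hat N}{\max(\hat F,a)}-\frac NF\Big|\le\frac{|\hat N-N|+2|\hat F-F|}{a}.\tag{A.1}$$
Taking $a=1/M$ shows that the risk of $\hat\tau_L$ is at most $4M^4c^{-2}\mathcal E(L)$. Now apply Lemma 1.

*Lower bound.* We use the van Trees argument (Gill and Levit, 1995). Fix an admissible family $(u_j)$, let $g$ be a standard normal vector, and set
$$\Delta_g=\sin\Big(\sum_jg_ju_j\Big)\exp\Big(\frac12\sum_ju_j^2\Big).$$
Then $\Delta_g^2\le\exp(1)<3$. The normal characteristic function gives the exact identity
$$E\,\partial\Delta_g/\partial g_j=u_j.\tag{A.2}$$

Take $f=1$ and outcomes in $\{-1,1\}$ with $m_1=\Delta_g/2$ and $m_0=-\Delta_g/2$. These distributions belong to $\mathcal P$. The Fisher information $I(g)$ of the sample satisfies
$$b^\top I(g)b=n\int\frac{(b^\top\nabla_g\Delta_g)^2}{4-\Delta_g^2}\,d\mu\le3n\Big\|\sum_jb_ju_j\Big\|^2\le3|b|^2 .$$
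The last inequality is the dual form of the second admissibility condition.

Let $S$ be the gradient in $g$ of the log joint density of $g$ and the sample. The prior contributes the identity matrix to its covariance, so $ESS^\top\preceq4I$.

Because $\omega$ is independent of the sample, an estimator is a $\mathcal K$-valued function of the sample. Its Bayes risk is $\mathcal R=E\|\hat\tau-\Gamma\Delta_g\|^2$, which we may assume finite. Integration by parts and (A.2) give $E\{(\hat\tau-\Gamma\Delta_g)S_j\}=\Gamma u_j$. With $b_0=\sum_j\|\Gamma u_j\|^2$, the Cauchy–Schwarz inequality yields
$$b_0=E\Big\langle\hat\tau-\Gamma\Delta_g,\sum_jS_j\Gamma u_j\Big\rangle\le(4b_0\mathcal R)^{1/2}.$$
Thus $\mathcal R\ge b_0/4$. Take the supremum over admissible families. ∎

**Proof of Corollary 1.** Let $|v_j|\le1$ with $v_j\to0$ weakly. The operator in Lemma 1 is compact, so $Lv_j\to0$. Hence, for every $n$,
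$$A_n\ge\limsup_j\|\Gamma v_j\|^2.\tag{A.3}$$
This proves necessity in part 1.

Conversely, the set $\{u\in H:|u|\le1\}$ is weakly sequentially compact, so the stated condition makes its image under $\Gamma$ compact. Take increasing finite partitions that generate the Borel sets of $\mathbb R^k$, and intersect their cells with $G_\omega$. Let $E_j$ average over these bins for each $\omega$.

The martingale convergence theorem gives $E_j\to I$ strongly on $\mathcal K$, and hence uniformly on that compact image. Moreover, $\|E_j\Gamma\|_{HS}^2$ is at most the number of bins. Thus $\mathcal E(E_j\Gamma)\to0$ if $j$ grows slowly enough with $n$.

For part 2, apply the second admissibility condition to $\Gamma^*w$ and sum over an orthonormal basis of vectors $w$ in $\mathcal K$. This gives $nA_n\le\|\Gamma\|_{HS}^2$. For the limit, choose an orthonormal basis of $H$ consisting of bounded functions. Any fixed finite part of it, divided by $\sqrt n$, is admissible for large $n$. ∎

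**Proof of Corollary 2.** If $b\ne0$ lies in both spaces, apply (A.3) to $v_j=\operatorname{sign}\sin(jb^\top x)$. These functions are measurable with respect to both $X_1$ and $\tilde X$. Therefore $A_n\ge\mu(X_1\in G)>0$.

Otherwise, let $\beta_\perp$ complete $\beta$ to an orthogonal matrix. Under $\mu$ and given $\tilde X$, the vector $\beta_\perp^\top X$ is uniform on a sphere of radius $\varrho=|\beta_\perp^\top X|$. A $k$-dimensional projection of the uniform law on the unit sphere has density proportional to $(1-|y|^2)^{(p-r-k-2)/2}$, which is bounded. The conditional density of $X_1$ thus satisfies
$$q(x_1\mid\tilde X)\lesssim\varrho^{-k}\det(I_k-B^\top\beta\beta^\top B)^{-1/2}.$$
The marginal density $q(x_1)$ is bounded below on $G$, so
$$\|\Gamma\|_{HS}^2=E\int_G\frac{q(x_1\mid\tilde X)^2}{q(x_1)}\,dx_1\lesssim E\sup_{x_1}q(x_1\mid\tilde X).$$
Finally, $E\varrho^{-k}<\infty$ because $p-r>k$. Apply Corollary 1 and Theorem 1. ∎

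**Proof of Theorem 2.** *Statement 1 implies statement 2.* Given a local feature, set $v_j=1_U\operatorname{sign}\sin(j\phi)$. This sequence converges weakly to zero, because $\phi$ maps Lebesgue measure on $U$ to an absolutely continuous measure. If $s_\omega$ is affiliated with the feature, then $|P_\omega v_j|=P_\omega1_U$, so $\|P_\omega v_j\|\ge\mu(U)$ for every $j$. If the set of such $\omega$ is not null, (A.3) bounds $A_n$ away from zero.

*Statement 2 implies statement 1.* There are three steps.

*Step 1: localization.* Call an open dyadic cube $Q\subset O_\omega$ *regular* if there are components $t$ of $s_\omega$ and coordinates $w$ of $x$ such that:

- the map $x\mapsto(t,w)\in\mathbb R^p$ is injective on $Q$, with nonsingular Jacobian;
- $s_\omega$ is determined by $t$ on $Q$.

Either $t$ or $w$ may be empty. The rank of an analytic map is locally constant outside a relatively closed null set. By the constant rank theorem, the maximal regular cubes therefore partition $\mathcal X$ up to a null set. Regularity of a given cube is a measurable event, by the measurable projection theorem and the completeness of $\nu$.

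Let $P'_\omega$ be conditional expectation given $s_\omega$ and the maximal regular cube. Then $\|P_\omega v\|\le\|P'_\omega v\|$. As a Markov transition, $P'_\omega$ keeps $Q$ and $t$ fixed and redraws $w$ from a Lebesgue density. It preserves $\mu$.

*Step 2: growth of dimension.* Say that a finite measure on $\mathcal X^2$ has *dimension at least $q$* if it is a countable sum of measures, each absolutely continuous on an analytic submanifold of dimension at least $q$. By the constant rank theorem, an analytic map of rank at least $q$ almost everywhere sends absolutely continuous measures to measures of this kind.

Suppose that $\gamma$ has absolutely continuous marginals and dimension at least $q$, where $q<2p$. We claim that, for almost every $\omega$, moving its second coordinate by $P'_\omega$ gives a measure of dimension at least $q+1$.

By countable decomposition, assume that $\gamma$ is nonzero and absolutely continuous on a connected manifold $\mathcal M$ of dimension $q'\ge q$. If $q'=2p$, the claim follows from the invariance of $\mu\otimes\mu$.

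Let $q'<2p$. Both projections from $\mathcal M$ to $\mathcal X$ have rank $p$ outside a closed null set, since otherwise a marginal of $\gamma$ would be singular. After another countable decomposition, the rank of the second projection lets us write
$$\mathcal M=\{((y',y''),x):\ y'=\Phi(y'',x),\ (y'',x)\in U''\times U\}.$$
Here $\Phi$ is analytic, $U''$ and $U$ are balls, and $y''$ consists of $q'-p$ coordinates, possibly none. Since the first projection also has rank $p$, the matrix $\partial_x\Phi$ has full row rank. In particular, its first row $\nabla_x\Phi_1$ does not vanish.

Restrict the functions $\Phi_1(y'',\cdot)$, for rational $y''$, to the rational balls in $U$. This gives countably many local features. By statement 2, almost every $s_\omega$ is affiliated with none of them. Fix such an $\omega$ and a maximal regular cube $Q$ that meets $U$.

The derivative $\partial_w\Phi_1$ cannot vanish identically on the connected set $U''\times(U\cap Q)$. If it did, or if $w$ were empty, one of those features would be a function of $t$. By analyticity, this derivative is nonzero almost everywhere.

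Let $w^*$ be the redrawn value of $w$. Then $(y'',t,w,w^*)$ has a Lebesgue density. In these coordinates, the new pair is its image under
$$(y'',t,w,w^*)\longmapsto(\Phi(y'',t,w),\ y'',\ t,\ w^*).$$
This map has rank $q'+\operatorname{rank}\partial_w\Phi\ge q'+1$ almost everywhere, which proves the claim.

*Step 3: compactness.* Start with the law of $(X,X)$ under $\mu$, which has dimension $p$. Move the second coordinate $p$ times, using independent $\omega_1,\ldots,\omega_p$. Both marginals remain $\mu$.

By Step 2, for almost every successive choice of the $\omega_i$, the resulting law is absolutely continuous. For any fixed null set, the iterated integral of its probability is therefore zero. Hence the averaged law has a density $g\in L_1(\mu\otimes\mu)$. With $T'=EP'_\omega$, this means that
$$\langle v,(T')^pv\rangle=\iint v(x)v(y)g(x,y)\,dx\,dy$$
for bounded $v$.

If $|v_j|\le1$ and $v_j\to0$ weakly, the inner integral tends to zero for almost every $y$. Dominated convergence shows that the double integral tends to zero. Since $T'$ is positive semidefinite and $\|v_j\|\le1$, Hölder's inequality for its spectral measure gives
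$$\|\Gamma v_j\|^{2p}\le\langle v_j,T'v_j\rangle^p\le\langle v_j,(T')^pv_j\rangle\to0 .$$
Corollary 1 now yields $R_n\to0$.

*The scalar case.* Affiliation with $(U,\phi)$ forces $\phi$ to be independent of $w$ within each regular cube. For $k=1$, the gradient $\nabla s_\omega$ is then nonzero and parallel to $\nabla\phi$ almost everywhere on $U$. Any two such scores have nonzero parallel gradients on some ball. Thus failure of statement 2 implies failure of statement 3.

Conversely, suppose that statement 3 fails. By Fubini's theorem, there are a fixed rational ball and a fixed $\omega'$ such that the gradients are nonzero and parallel there for a set of $\omega$ of positive probability. Within this ball, take a rectangular chart whose first coordinate is $\phi=s_{\omega'}$. Each of these scores $s_\omega$ is a strictly monotone function of $\phi$ on the chart. Hence statement 2 fails. ∎

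**Proof of Corollary 3.** Let $T=\Gamma^*\Gamma=EP_\omega$. Applying Tonelli's theorem twice to traces of positive operators gives
$$\operatorname{tr}T^2=E\operatorname{tr}(P_\omega TP_\omega)=E\|P_{\omega'}P_\omega\|_{HS}^2=\mathcal I .$$
For an admissible family, $\Sigma=\sum_ju_j\otimes u_j$ has trace at most one and norm at most $1/n$. Therefore
$$\sum_j\|\Gamma u_j\|^2=\operatorname{tr}(T\Sigma)\le\|T\|_{HS}\|\Sigma\|_{HS}\le(\mathcal I/n)^{1/2}.\qquad∎$$

**Proof of Theorem 3.** Denote the right-hand side of the theorem by $\bar a_n$. Let $u_B$ be the density of the image of $u(x)\,dx$ under $B^\top$. Its Fourier transform is $\hat u(Bt)$, and $\|\Gamma u\|^2=E\int_{G_\omega}|u_B|^2/\rho_B$. On $G_\omega$ we have $\rho_B\asymp1$. Plancherel's identity therefore gives
$$\|\Gamma u\|^2\lesssim E\int_V|\hat u|^2.\tag{A.4}$$
The reverse inequality holds if $u$ is supported in $\{|x|\le1/4\}$. Both inequalities extend to complex $u$.

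*Upper bound.* For an admissible family, put $r=\sum_j|\hat u_j|^2$ and $r_z=\sup_{Q_z}r$. Admissibility gives $r\le1/n$ and $\int r\le1$.

Let $\psi$ be smooth, compactly supported and equal to one on the cube. Since $\hat u_j=\hat u_j*\hat\psi$, the Cauchy–Schwarz inequality gives $r\lesssim r*|\hat\psi|$. The rapid decay of $\hat\psi$ then yields
$$\sum_zr_z\lesssim\int r.\tag{A.5}$$
Each set $V\cap Q_z$ has bounded $k$-dimensional volume. By (A.4),
$$\sum_j\|\Gamma u_j\|^2\lesssim\sum_za(z)r_z\lesssim\bar a_n,$$
because the weights $r_z$ are at most $1/n$ and have bounded sum.

*Lower bound.* Let $\varphi$ be the indicator of a ball centred at zero, of radius at most $1/4$ and so small that $\hat\varphi(\xi)\gtrsim1$ for $|\xi|\le\sqrt p+1$. Given $S$ with $|S|=n$, take the real and imaginary parts of
$$n^{-1/2}\varphi(x)\exp(2\pi iz^\top x),\qquad z\in S .$$
Their squares sum to $\varphi\le1$, and Bessel's inequality gives the second admissibility condition.

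If $V$ meets $Q_z$, it contains a unit $k$-dimensional ball within distance $\sqrt p+1$ of $z$. The reverse of (A.4) thus gives
$$A_n\gtrsim\frac1n\sum_{z\in S}E\int_V|\hat\varphi(\xi-z)|^2d\xi\gtrsim\frac1n\sum_{z\in S}a(z).$$
Hence $A_n\asymp\bar a_n$, and Theorem 1 applies. ∎

**Proof of Corollary 4.** We have $a(z)\le\vartheta(\sqrt p/|z|)$ for $z\ne0$. For $T\ge1$, a $k$-dimensional subspace meets $O(T^k)$ of the cubes with $|z|\le T$. Consequently,
$$\bar a_n\lesssim\vartheta(\sqrt p/T)+T^k/n.\tag{A.6}$$

If $\vartheta(\delta)$ does not tend to zero as $\delta\to0$, a convergent subsequence of nearly maximizing unit vectors has a limit $b$ with $P(b\in V)>0$. Thus (A.6) proves sufficiency of the stated condition. Conversely, each of the infinitely many cubes meeting the line through $b$ has $a(z)\ge P(b\in V)$. This proves necessity.

Under (C5), take $T=(n/\varepsilon^{p-k})^{1/p}$ in (A.6), and recall that $\bar a_n\le1$. This gives the upper bound.

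Under (C6), consider the cubes that meet
$$\{\xi:|\xi|\le T,\ \operatorname{dist}(\xi,V_0)\le\varepsilon T\}.$$
Their number is $O\{(1+T)^k(1+\varepsilon T)^{p-k}\}$. For large $n$, it is at most $n$ when $T$ is a small multiple of $\min\{n^{1/k},(n/\varepsilon^{p-k})^{1/p}\}$.

With probability at least $1/C_0$, these cubes cover the ball of radius $T$ in $V$. In that event $V$ meets at least a constant multiple of $T^k$ of them. Hence $\bar a_n\gtrsim T^k/n$, as required. For bounded $n$, use $a(0)=1$. ∎

**Proof of Theorem 4.** Put $N=(f\Delta)_B$ and $F=f_B$. By (A.1) with $a=c_1$, it suffices to bound the errors of their kernel estimators.

For bounded $u$, inequality (A.5) applies to $r=|\hat u|^2$. Together with (C5), it gives, for every $T>0$,
$$E\int_{|t|\ge T}|\hat u(Bt)|^2dt\lesssim\vartheta(2\sqrt p/T)\lesssim(\varepsilon T)^{-(p-k)}.\tag{A.7}$$
Also, $|1-\hat K(t)|\lesssim\min(1,|t|)^\kappa$. The sums below run over $T=2^j$, $j\in\mathbb Z$.

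*Part 1.* By Plancherel's identity and (A.7), each expected integrated squared bias is at most a constant times
$$\sum_T\min(1,hT)^{2\kappa}(\varepsilon T)^{-(p-k)}\lesssim(h/\varepsilon)^{p-k}.$$
Each integrated variance is $O\{(nh^k)^{-1}\}$.

*Part 2, upper bound.* The estimator zero has bounded risk, so assume that the second term in the minimum is less than one. Then $p\ge3$, and the stated bandwidth satisfies $nh\ge\log n$.

By (A.7), the Fourier transforms of $N$ and $F$ are almost surely integrable. Both functions are therefore continuous. Let $b_h$ denote either bias. Fourier inversion, the Cauchy–Schwarz inequality on each dyadic shell, and Minkowski's inequality give
$$(E\|b_h\|_\infty^2)^{1/2}\lesssim\sum_T\min(1,hT)^\kappa\,T^{1/2}(\varepsilon T)^{-(p-1)/2}\lesssim h^{-1/2}(h/\varepsilon)^{(p-1)/2}.\tag{A.8}$$

Given $B$, the density of $X_1$ is bounded. Bernstein's inequality on a grid of mesh $n^{-3}$, together with the Lipschitz property of $K$, bounds the expected squared supremum of the stochastic error by $C\log n/(nh)$. At the stated bandwidth, the square of (A.8) has the same order, which is the claimed rate.

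*Part 2, lower bound.* Keep $h=\varepsilon(\log n/n)^{1/(p-1)}$ and set
$$\eta^2=c_2\min\{1,\log n/(nh)\},$$
where $c_2\le1/4$ is a small constant. Cover the unit vectors allowed by (C6) with $J\lesssim n/\log n$ balls of radius $h$, centred at unit vectors $b_1,\ldots,b_J$. For $1\le l\le L_0=\lfloor1/(48h)\rfloor$, define
$$E_{jl}=\{x:|x|\le1/4,\ |b_j^\top x-6hl|<3h\}.$$
For each $j$, these sets are disjoint.

Draw independent uniform locations $l_j$ and independent symmetric signs $\sigma_j$. Let $\Delta$ be the function $\eta\sum_j\sigma_j1_{E_{jl_j}}$, clipped to $[-1,1]$. Take $f=1$ and outcomes in $\{-1,1\}$ with $m_1=-m_0=\Delta/2$.

Fix $B$ and $j$ with $|B-b_j|\le h$. Let $W$ be the unclipped sum without its $j$th term, and let $\tau^{(0)}$ be the curve obtained by clipping $W$. For every $x$,
$$EW(x)^2\le\eta^2J/L_0\lesssim c_2 .$$
Put $I_l=[6hl-h,6hl+h]$. The set $\{|x|\le1/4,\ B^\top x\in I_l\}$ lies in $E_{jl}$ and has volume of order $h$. Call $l$ *good* if $|W|\le1/2$ on at least half of this set. By Markov's inequality, $l_j$ is good with probability at least $3/4$ when $c_2$ is small.

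Consider the $\rho_B$-weighted averages of $\sigma_j(\tau_\omega-\tau^{(0)})$ over the intervals $I_l$. They vanish for $l\ne l_j$. If $l_j$ is good, the average at $l_j$ is at least $c_3\eta$ for a constant $c_3>0$, because clipping is monotone.

Let $\hat l$ maximize the same averages with $\hat\tau$ in place of $\tau_\omega$. If $l_j$ is good and the supremum error is less than $c_3\eta/2$, then $\hat l=l_j$.

Now condition on all prior variables except $l_j$. Each of the $L_0$ sampling laws has Kullback–Leibler divergence at most $Cn\eta^2h\le Cc_2\log n$ from the law with the $j$th term removed. Since $\log L_0\gtrsim\log n$, Fano's inequality gives
$$P(\hat l=l_j)\le\frac{Cc_2\log n+\log2}{\log L_0}\le\frac14$$
for small $c_2$ and large $n$. The error is therefore at least $c_3\eta/2$ with probability at least $1/2$. Averaging over $B$ and using (C6) gives $R_n^\infty\gtrsim\eta^2$.

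*Part 3.* The continuity argument and (A.8) apply whenever $p\ge3$. Given $B$, the variables $W_i=K_i\{\Psi_i-\tau_\omega(x_1)\}$ are independent and bounded, with variance of order $h$ and third absolute moment $O(h)$. By (A.8),
$$E\big[(n/h)\{E(W_1\mid B)\}^2\big]\lesssim n(h/\varepsilon)^{p-1}\to0 .$$
The conditional Berry–Esseen bound is $O\{(nh)^{-1/2}\}$. Hence $\sum_iW_i/\{n\operatorname{var}(W_1\mid B)\}^{1/2}$ is uniformly asymptotically standard normal.

Chebyshev's inequality and (A.8) show that $\hat\tau_h(x_1)-\tau_\omega(x_1)\to0$ in probability, and that the truncation in (2) is inactive with probability tending to one. They also give
$$\frac{\sum_iK_i^2\{\Psi_i-\hat\tau_h(x_1)\}^2}{n\operatorname{var}(W_1\mid B)}\to1$$
in probability, uniformly. Without truncation, $\hat\tau_h(x_1)-\tau_\omega(x_1)=\sum_iW_i/\sum_iK_i$. The result follows. ∎

**Proof of Theorem 5.** Let $u$ be either $1$ or $\Delta$, and define
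$$\varphi_u(t)=E\big[u(X)\exp\{-2\pi it(s_0(X)+\varepsilon Z^\top X)\}\mid Z\big].$$
Expand $|\varphi_u(t)|^2$ using an independent copy $X'$, and integrate over $Z$. This gives
$$E|\varphi_u(t)|^2\le4E\exp(-2\pi^2t^2\varepsilon^2|X-X'|^2)\lesssim\min\{1,(\varepsilon r_0|t|)^{-d}\}.$$
Since $d>1$, the function $\varphi_u$ is almost surely square integrable. The corresponding measures therefore have densities, and their ratio is $\tau_Z$.

By Plancherel's identity, each expected integrated squared bias is at most a constant times
$$\int\min(1,h|t|)^{2\kappa}(\varepsilon r_0|t|)^{-d}dt\lesssim(\varepsilon r_0)^{-d}h^{d-1}.$$
Each integrated variance is at most $\|K\|_2^2/(c^2nh)$. Insert the stated bandwidth and apply (A.1). ∎

## References

Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* 33, 485–505.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14, 3487–3524.

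Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.* 137, 277–299.

Błasiok, J. and Nakkiran, P. (2024). Smooth ECE: principled reliability diagrams via kernel smoothing. *International Conference on Learning Representations*.

Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199, 100–106.

Chernozhukov, V., Demirer, M., Duflo, E. and Fernández-Val, I. (2025). Generic machine learning inference on heterogeneous treatment effects in randomized experiments, with an application to immunization in India. *Econometrica* 93.

Christ, M., Nagel, A., Stein, E. M. and Wainger, S. (1999). Singular and maximal Radon transforms: analysis and geometry. *Ann. of Math.* 150, 489–577.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

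Falconer, K. J. (1980). Continuity properties of $k$-plane integrals and Besicovitch sets. *Math. Proc. Cambridge Philos. Soc.* 87, 221–226.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gupta, C., Podkopaev, A. and Ramdas, A. (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. *Advances in Neural Information Processing Systems* 33.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21, 867–889.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

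Imai, K. and Li, M. L. (2025). Statistical inference for heterogeneous treatment effects discovered by generic machine learning in randomized experiments. *J. Bus. Econom. Statist.* 43.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46, 1603–1629.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15, 153–155.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17, 3008–3049.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Lee, S., Okui, R. and Whang, Y.-J. (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. *J. Appl. Econometrics* 32, 1207–1225.

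Li, L., Zhou, N. and Zhu, L. (2020). Outcome regression-based estimation of conditional average treatment effect. arXiv:2009.10482.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proc. London Math. Soc.* 4, 257–302.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* 102, 193–251.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

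Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E. and Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
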